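# A Short Proof for Clustering under Approximation Stability

Claude

*Autonomous unpublished manuscript*

A clustering instance is $(1+\alpha,\epsilon)$-approximation-stable if every clustering of cost within a factor $1+\alpha$ of optimal is $\epsilon$-close to an unknown target. Balcan, Blum and Gupta proved that the target can then be recovered efficiently, even when $(1+\alpha)$-approximation is NP-hard. Their error is $O(\epsilon+\epsilon/\alpha)$ for $k$-median, for $k$-means, and for min-sum with large clusters. It is below $\epsilon$ for $k$-median with large clusters.

We give a simpler proof of all four guarantees. Stability forces a threshold graph to be a union of cliques outside a small set of points, and when clusters may be small a maximal matching shows this directly. Deleting triples that span exactly two edges then recovers the cliques. This one procedure serves all three objectives. Error below $\epsilon$ follows from a farthest-first traversal, with no graph and no search over thresholds. Our cluster-size requirements are slightly weaker than the original ones.

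Additional Key Words and Phrases: Clustering, Approximation Stability, $k$-Median, $k$-Means, Min-Sum.

## 1. INTRODUCTION

*Overview.* A clustering objective often stands in for a goal that cannot be measured, namely agreement with a correct partition of the data. Balcan, Blum and Gupta [2013], henceforth BBG, considered instances on which all near-optimal solutions achieve this goal. They showed that the goal is then attainable in polynomial time, whether or not a near-optimal solution is.

Their proof meets three obstacles. When clusters are small, moving many points may merely permute the clusters. A few outliers can link clusters in a threshold graph. And for min-sum, no single distance threshold suits all clusters. We show that each obstacle can be removed in a few lines.

*Problem setup and results.* We reprove the four main theorems listed in Section 2.5 of BBG. The table shows what is replaced.

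| Task | BBG | This paper |
|---|---|---|
| Allow small clusters | Reassignment lemma, with cases by cluster size (Appendix A.1) | One maximal matching |
| Extract clusters from a graph | Common-neighbor filter for large clusters; greedy algorithm with two-case charging in general | Delete triples and keep the $k$ largest cliques |
| Reach error below $\epsilon$ | Threshold search, filter, and reclustering by median distances | Trim outliers and pick $k$ points farthest-first |
| Handle min-sum | Peel off clusters as a threshold grows, inside a search with three failure cases | Rescale distances and reuse triple deletion, with one counting test for the threshold |

We assume no lemma of BBG. The only outside result is a constant-factor estimate of the optimal *value*, used for the general case of $k$-median and $k$-means. BBG use the same estimate at the same point.

### 1.1 Related Work

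*Work on approximation-stability.* The expositions of Roughgarden [2014] and Blum [2020] concentrate on $k$-median and follow BBG's outline. Gupta et al. [2014] start from BBG's threshold graph and cluster it by a decomposition for triangle-dense graphs. Balcan and Braverman [2009] extend the min-sum result to small clusters, given an estimate of the optimum.

The closest algorithms to ours are two randomized ones. Voevodski et al. [2010] reach error below $\epsilon$ for $k$-median with clusters of size $(4+51/\alpha)\epsilon n$. They choose landmarks by a variant of farthest-first traversal, grow balls around them, and finish by assigning points to the nearest of $k$ representatives. We use the same last step. For min-sum, Voevodski et al. [2011] extract clusters one at a time by testing the product of a ball's radius and size. We use that product to define a single graph.

*Sources of the techniques.* The division into good and bad points and the threshold graph are due to BBG. So are the arguments behind Fact 3.1, Lemma 3.2(b) and inequality (4) below, and the rule of stopping at the first threshold that covers enough points. BBG also use disjoint pairs to certify that two clusterings are far apart. Our change is to choose the pairs first, as a maximal matching in the manner of the classical vertex cover algorithm, and let them dictate the moves.

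Deleting triples is the folklore 3-approximation for cluster vertex deletion (see [Fiorini et al. 2016]), and the same triples appear in correlation clustering [Bansal et al. 2004]. Farthest-first traversal is due to Gonzalez [1985]. The average distance to nearest neighbors is a form of the distance to a measure [Chazal et al. 2011]. Discarding points in sparse regions is standard in robust linkage [Chaudhuri and Dasgupta 2010].

## 2. DEFINITIONS, PRELIMINARIES & STATEMENT OF RESULTS

### 2.1 The Objectives

Let $S$ be a set of $n$ points in a metric space $(X,d)$. A *$k$-clustering* is a labeling $f:S\to[k]$, with clusters $F_j=f^{-1}(j)$. The $k$-median ($q=1$), $k$-means ($q=2$) and min-sum costs are

$$\Phi_q(f)=\sum_{j}\min_{c\in X}\sum_{x\in F_j}d(x,c)^q,\qquad \Phi_\Sigma(f)=\sum_j\sum_{x\in F_j}\sum_{y\in F_j}d(x,y).$$

We write OPT for the least cost under the objective in question.

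FACT 2.1. *There is an absolute constant $\beta$ such that, for $k$-median and $k$-means, a number $W\in[\mathrm{OPT}/\beta,\mathrm{OPT}]$ can be computed in deterministic polynomial time.*

Indeed, with centers restricted to $S$, both problems have deterministic polynomial-time $\beta_0$-approximations in any metric, for a constant $\beta_0$ [Arya et al. 2004; Gupta and Tangwongsan 2008; Ahmadian et al. 2017]. Moving a center to its nearest point of $S$ at most doubles its distance to any point of $S$. So we may take $W$ to be the cost found, divided by $\beta=4\beta_0$. We never use the approximate clustering itself, which can be wrong on nearly half the points (BBG, Theorem A.1).

### 2.2 Error and Approximation-Stability

Let $t$ be the unknown target clustering, with clusters $T_1,\dots,T_k$. The number of *errors* of $f$ is the minimum, over permutations $\sigma$ of $[k]$, of $|\{x:\sigma(f(x))\ne t(x)\}|$. We call $f$ *$\epsilon$-close* to $t$ if it makes fewer than $\epsilon n$ errors.

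DEFINITION 1. *An instance is $(1+\alpha,\epsilon)$-approximation-stable if every $k$-clustering of cost at most $(1+\alpha)\mathrm{OPT}$ is $\epsilon$-close to $t$.*

We keep two conventions implicit in BBG's proofs. Clusters may be empty, as in their Lemma 2.2. Also,

$$m=\epsilon n$$

is a positive integer, as in their Lemma 3.1. For other $\epsilon$, read $\lceil\epsilon n\rceil/n$ for $\epsilon$ throughout. This changes neither Definition 1 nor the meaning of $\epsilon$-close.

### 2.3 Main Results and Organization

Each theorem assumes $(1+\alpha,\epsilon)$-approximation-stability for its objective, with arbitrary $\alpha>0$. The algorithms receive $k,\alpha,\epsilon$, none of which need be constant. They are deterministic and run in polynomial time.

THEOREM 4.1 ($k$-Median and $k$-Means: General Case). *Algorithm 2 makes at most $(9+27\beta/\alpha)\epsilon n$ errors.*

THEOREM 4.2 ($k$-Median: Large Clusters). *If every target cluster has at least $(2+12/\alpha)\epsilon n$ points, the output of Algorithm 3 is $\epsilon$-close to the target.*

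THEOREM 5.2 (Min-Sum: Large Clusters). *If every target cluster has at least $(4+80/\alpha)\epsilon n$ points, Algorithm 4 makes at most $(4+80/\alpha)\epsilon n$ errors.*

The first gives BBG's Theorems 3.7 and 4.3. The second gives their Theorem 3.6, which asks for size $(4+15/\alpha)\epsilon n+2$. The third gives their Theorem 5.4, which asks for size above $(5+120/\alpha)\epsilon n$.

Section 3 proves two lemmas common to all objectives. Section 4 treats $k$-median and $k$-means, and Section 5 treats min-sum.

## 3. TWO LEMMAS FOR ALL THREE OBJECTIVES

### 3.1 Implications of Approximation-Stability

*Notation.* Fix an optimal clustering $\ell$, with clusters $C_1,\dots,C_k$. By stability we can number them so that

$$E=\{x:\ell(x)\ne t(x)\}$$

has fewer than $m$ points. Each point $x$ has a *weight* $w(x)$, and a *price* $p(x,j)$ for moving to cluster $j\ne\ell(x)$.

- For $k$-median and $k$-means, let $c_j$ be an optimal center of $C_j$. Put $w(x)=d(x,c_{\ell(x)})^q$ and $p(x,j)=d(x,c_j)^q-w(x)$.
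- For min-sum, let $D(x,j)=\sum_{z\in C_j}d(x,z)$. Put $w(x)=D(x,\ell(x))$ and $p(x,j)=4D(x,j)$.

The weights sum to OPT, so for every $a>0$,

$$\text{fewer than } a \text{ points have } w(x)>\mathrm{OPT}/a. \tag{1}$$

For min-sum, summing the triangle inequality over $C_j$ gives

$$D(y,j)-D(x,j)\le |C_j|\,d(x,y)\le D(x,j)+D(y,j). \tag{2}$$

FACT 3.1. *Starting from $\ell$, move some points to other clusters, with at most $|C_j|$ entering each $C_j$. The cost rises by at most the sum of the prices.*

PROOF. For $k$-median and $k$-means, keep the old centers. For min-sum, departures cannot raise the cost. By (2), a nonempty set $I$ entering $C_j$ adds at most

$$2\sum_{x\in I}D(x,j)+\sum_{x,y\in I}d(x,y)\le\Big(2+\frac{2|I|}{|C_j|}\Big)\sum_{x\in I}D(x,j)\le\sum_{x\in I}p(x,j).\qquad\square$$

Let $g=\alpha\,\mathrm{OPT}/m$, and call a move *cheap* if its price is at most $g$.

LEMMA 3.2 (Matching Lemma).

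*(a) There is a set $A\supseteq E$ with $|A|<3m$ such that $p(x,\ell(y))>g$ whenever $x,y\notin A$ and $\ell(x)\ne\ell(y)$.*

*(b) If every target cluster has at least $2m$ points, there is a set $U\supseteq E$ with $|U|<m$ such that $p(x,j)>g$ whenever $x\notin U$ and $j\ne\ell(x)$.*

PROOF. Let $f$ arise from $\ell$ by at most $m$ cheap moves as in Fact 3.1. Its cost is at most $(1+\alpha)\mathrm{OPT}$, so it makes fewer than $m$ errors. A pair that $f$ puts together and $t$ separates contains an error under every permutation. Hence *there cannot be $m$ disjoint such pairs*.

(a) Take a maximal family of disjoint pairs $(x,y)$ in $S\setminus E$ with $\ell(x)\ne\ell(y)$ and $p(x,\ell(y))\le g$. If it has at least $m$ pairs, choose $m$ of them and move each $x$ to the cluster of its partner $y$. The partners are distinct and stay in place, so at most $|C_j|$ points enter $C_j$. This puts together $m$ disjoint pairs that $t$ separates, which is impossible. So the family has fewer than $m$ pairs. Let $A$ consist of their points and $E$. Maximality gives the claim.

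(b) Let $U$ consist of $E$ and all points that have a cheap move. If $|U|\ge m$, move $m-|E|$ points of $U\setminus E$ cheaply. Fact 3.1 applies because every $|C_j|>m$. The resulting labeling $f$ differs from $t$ at exactly $m$ points, so it agrees with $t$ on at least $m$ points of each target cluster. We can therefore give each $x$ with $f(x)\ne t(x)$ its own partner $y$ with $t(y)=f(y)=f(x)$. These are again $m$ disjoint pairs of the forbidden kind. $\square$

### 3.2 An Algorithm for Extracting Cliques

DEFINITION 2. *A graph on $S$ is* correct outside $B$ *if any two distinct points $x,y\notin B$ are adjacent exactly when $t(x)=t(y)$. Points of $B$ are* bad*, and the others are* good.

**Algorithm 1** Prune$(G)$

> **Step 1:** While some three vertices span exactly two edges, delete all three.
>
> **Step 2:** Give distinct labels to the $k$ largest remaining components (to all, if there are fewer than $k$). Their points are *kept*.
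>
> **Step 3:** All other points of $S$ are *discarded*. Label them arbitrarily.

After Step 1, any two vertices with a common neighbor are adjacent. So every component is a clique.

LEMMA 3.3 (Pruning Lemma). *If $G$ is correct outside a set of at most $b$ points, then Prune$(G)$ discards at most $3b$ points and makes at most $3b$ errors.*

PROOF. Suppose Step 1 deletes $h$ triples. Each contains a bad point, so $h\le b$ and at most $b-h$ bad points survive. Two surviving good points share a clique exactly when they share a target cluster. Thus at most $k$ cliques contain good points, and they cover all but at most $b-h$ survivors. The $k$ largest cliques cover at least as many, so at most $3h+(b-h)$ points are discarded.

A suitable permutation of the labels makes every kept good point correct. The discarded points and the kept bad points together number at most $3h+2(b-h)\le3b$. $\square$

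## 4. THE $k$-MEDIAN AND $k$-MEANS PROBLEMS

### 4.1 An Algorithm for the General Case

**Algorithm 2** $k$-median and $k$-means: General Case

> **Step 1:** Compute $W$ as in Fact 2.1, and set $r=\frac13(\alpha W/m)^{1/q}$.
>
> **Step 2:** Let $G$ join all pairs at distance at most $2r$. Output Prune$(G)$.

THEOREM 4.1. *Algorithm 2 makes at most $(9+27\beta/\alpha)\epsilon n$ errors.*

PROOF. Let $B$ consist of the set $A$ of Lemma 3.2(a) and all points farther than $r$ from their own center. Since $r^q\ge\alpha\mathrm{OPT}/(9\beta m)$, inequality (1) gives $|B|<(3+9\beta/\alpha)m$.

Let $x,y\notin B$, so that $\ell$ and $t$ agree on both. If $\ell(x)=\ell(y)$, then $d(x,y)\le2r$. Otherwise

$$d(x,c_{\ell(y)})^q\ge p(x,\ell(y))>g\ge(3r)^q,$$

and so $d(x,y)>3r-r=2r$. Thus $G$ is correct outside $B$, and Lemma 3.3 applies. $\square$

### 4.2 An Algorithm for $k$-Median with Large Clusters

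When clusters are large, the weight of a point can be estimated from its nearest neighbors. We can then remove the outliers directly.

**Algorithm 3** $k$-median: Large Clusters

> **Step 1:** Set $s=\lceil12m/\alpha\rceil$. Let $\rho(x)$ be the average distance from $x$ to its $s$ nearest points of $S$, itself included. Obtain $R$ from $S$ by removing the $s-1$ points of largest $\rho$.
>
> **Step 2:** Pick $k$ points of $R$. The first is arbitrary, and each later one maximizes the distance to the nearest earlier pick.
>
> **Step 3:** Assign every point of $S$ to its nearest pick.

THEOREM 4.2. *If every target cluster has at least $(2+12/\alpha)\epsilon n$ points, the output of Algorithm 3 is $\epsilon$-close to the target.*

PROOF. Put $u=\mathrm{OPT}/s\le g/12$, and take $U$ from Lemma 3.2(b). Each $C_i$ contains $T_i\setminus U$, which has at least $s$ points. Any point $x$ of that set shows that, for $j\ne i$,

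$$d(c_i,c_j)\ge d(x,c_j)-d(x,c_i)=p(x,j)>12u. \tag{3}$$

We claim that $|\rho(x)-w(x)|\le u$ for all $x$. Any $s$ points have average weight at most $u$. Averaging $d(x,y)\le w(x)+w(y)$ over $s$ points $y\in C_{\ell(x)}$ gives $\rho(x)\le w(x)+u$. By optimality, $w(x)$ is the distance from $x$ to the nearest center, so $w(x)\le d(x,y)+w(y)$ for every $y$. Averaging this over the $s$ points nearest to $x$ gives $w(x)\le\rho(x)+u$.

By (1), at most $s-1$ points have $w>u$, so at most $s-1$ have $\rho>2u$. Every point of $R$ therefore has $\rho\le2u$ and $w\le3u$. With (3), this shows that two points of $R$ are within distance $6u$ exactly when they lie in the same $C_i$. Moreover $R$ meets every $C_i$, since only $s-1$ points were removed. Hence Step 2 picks one point $z_i$ from each $C_i$, and $d(z_i,c_i)\le3u$.

Finally, for $x\in T_i\setminus U$ and $j\ne i$ we have $d(x,z_j)-d(x,z_i)\ge p(x,j)-6u>0$. So only points of $U$ can be misassigned, and $|U|<\epsilon n$. $\square$

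## 5. THE MIN-SUM CLUSTERING PROBLEM

### 5.1 The High-Level Idea

Under min-sum, the natural length scale of $C_i$ is proportional to $1/|C_i|$. We cancel this unknown factor by multiplying each distance by the size of the ball it spans. For $x,y\in S$, define

$$N(x,y)=\{z\in S:d(x,z)\le d(x,y)\},\qquad \delta(x,y)=d(x,y)\,|N(x,y)|.$$

Let $G_\theta$ join distinct points $x,y$ when both $\delta(x,y)$ and $\delta(y,x)$ are at most $\theta$.

### 5.2 Properties of the Rescaled Distances

Set $b=(1+20/\alpha)m$ and $v=g/20$, and assume that every target cluster has at least $4b$ points. Let $B$ consist of the set $U$ of Lemma 3.2(b) and all points of weight above $v$. By (1), $|B|<b$. So each *core* $X_i=T_i\setminus B=C_i\setminus B$ has more than $3b$ points.

LEMMA 5.1. *The graph $G_{3v}$ is correct outside $B$.*

PROOF. Let $x\in X_i$ and let $y$ be good. If $y\in X_i$, then $D(y,i)=w(y)\le v$. Otherwise $D(y,i)=p(y,i)/4>5v$. Since $D(x,i)\le v$, inequality (2) gives

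$$d(x,y)\le\frac{2v}{|C_i|}\ \text{ if } y\in X_i,\qquad d(x,y)>\frac{4v}{|C_i|}\ \text{ if } y\notin X_i. \tag{4}$$

Note also that $|X_i|\le|C_i|\le|X_i\cup B|\le\frac43|X_i|$.

If $y\in X_i$, then (4) shows $N(x,y)\subseteq X_i\cup B$, so $\delta(x,y)\le\frac43\cdot2v\le3v$. If $y\notin X_i$, then (4) shows $N(x,y)\supseteq X_i$, so $\delta(x,y)>\frac34\cdot4v=3v$. $\square$

### 5.3 The Algorithm for Min-Sum

We do not know $v$, but there are at most $n^2$ thresholds to try.

**Algorithm 4** Min-sum: Large Clusters

> **Step 1:** Run Prune$(G_\theta)$ for $\theta\in\{\delta(x,y):x,y\in S\}$, in increasing order.
>
> **Step 2:** Output the first result that discards at most $3b$ points.

THEOREM 5.2. *If every target cluster has at least $(4+80/\alpha)\epsilon n$ points, Algorithm 4 makes at most $(4+80/\alpha)\epsilon n$ errors.*

PROOF. The thresholds include $0$, and the largest one not exceeding $3v$ yields the graph $G_{3v}$. By Lemmas 5.1 and 3.3, the algorithm stops at some $\theta\le3v$. Then $G_\theta$ is a subgraph of $G_{3v}$, so each kept clique meets at most one core.

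Each of the $k$ cores has more than $3b$ points, so it meets a kept clique. As there are at most $k$ kept cliques, cores and kept cliques correspond one to one. Under this correspondence only discarded or bad points can be errors, and there are at most $4b$ of them. $\square$

## 6. CONCLUSIONS AND OPEN QUESTIONS

### 6.1 Discussion

The $O(\epsilon+\epsilon/\alpha)$ guarantees rest on two counts of disjoint obstructions. Stability limits the number of disjoint pairs that can be wrongly joined at low cost, which bounds the number of bad points. The bad points in turn limit the number of disjoint triples spanning exactly two edges.

The second count allows arbitrary edges at bad points. BBG's extraction arguments, by contrast, need good points of different clusters to have no common neighbor. Dropping that requirement is what lets us apply the same lemma to $\delta$, which need not be a metric.

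### 6.2 Open Questions

Theorems 4.2 and 5.2 need no estimate of OPT. We do not know an equally short proof of Theorem 4.1 that avoids one. For min-sum with small clusters, our stopping rule gives no guarantee, since a whole core may be discarded. It would be interesting to find a simple rule for choosing the threshold in that case.
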